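\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bk}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,{\rm d}x}

\begin{document}
\title{Complete verification of functional inequalities via polynomial optimization, up to the critical Sobolev exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an inequality $f(I_1(u),\ldots,I_r(u))\geq0$ on $W^{1,p}_0(\Omega;\R^m)$, where $\Omega\subset\R^n$, $f$ is a polynomial, and the $I_i$ are integrals of polynomials in $x$, $u$ and $\nabla u$. Fantuzzi (2022) gave semidefinite programming conditions that are sufficient for such an inequality, but not necessary. We give sufficient conditions that are met whenever the inequality holds with a positive relative margin. No compactness, coercivity or convexity is assumed, and the integrands may have critical Sobolev growth. The key step is to approximate the joint range of the integrals by semialgebraic sets, with a relative error that is uniform over all amplitudes and length scales. The construction is effective if $p=2$ or $\min(n,m)=1$. In these cases, sharp constants in inequalities of Sobolev and Gagliardo--Nirenberg type are computable. No effective system of certificates can dispense with the margin.
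\end{abstract}

\section{Introduction}

Proving stability or bounds for a partial differential equation with an auxiliary functional comes down to checking inequalities on a function space. When these involve a single integral of a polynomial, one can look for proofs by semidefinite programming, working either with sums of squares (SOS) (Valmorbida et al., 2016; Chernyavsky et al., 2021) or with occupation measures (Korda et al., 2018). Applications to fluid flows, however, lead to polynomials of several integrals (Goulart and Chernyshenko, 2012). Many classical interpolation inequalities have this form too.

Fantuzzi (2022) proved that a polynomial $f$ of integrals is nonnegative if $f$ is nonnegative on a spectrahedron containing the moments of all occupation measures, and proposed SOS certificates for the latter property. He did not expect this condition to become necessary as the relaxation order grows, and left open when the certificates exist without compactness. The gap can in fact be infinite. As we show in \S\ref{s:sobolev}, no convex set of moments proves Ladyzhenskaya's inequality, whatever the constant.

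Later work gives converses in other settings. Klep et al.\ (2023) obtained complete certificates for polynomials in the moments of a probability measure, where no variable has to be the gradient of another. For linear $f$, occupation measure bounds are sharp under convexity hypotheses but not in general (Korda and R\'ios-Zertuche, 2022; Fantuzzi and Tobasco, 2022; Henrion et al., 2024, 2026). The finite element scheme of Fantuzzi and Fuentes (2023) converges for coercive quasiconvex integrals with subcritical growth, but does not certify lower bounds. There are also enclosures and error estimates for particular scalar embedding constants (Tanaka et al., 2015; Ignat and Zuazua, 2025). We know of no completeness result for general polynomials of integrals involving derivatives.

We prove such a result under Dirichlet boundary conditions. Theorem~\ref{t:main} replaces the functional inequality with polynomial inequalities on finite-dimensional sets $\K_\omega$. Each of these is sufficient, and loses a relative margin of only $O(1/\omega)$. Theorem~\ref{t:sos} then gives an SOS certificate for every inequality with a positive margin. The margin is measured term by term, with the weights dictated by scaling. It therefore accommodates scale-invariant inequalities, which are not coercive and whose extremizing sequences may concentrate.

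The proof is a finite, quantitative form of concentration--compactness (Lions, 1984), and it borrows several ideas. Keeping the largest wavelet coefficients comes from the profile decompositions of Jaffard (1999) and Bahouri et al.\ (2011), which extend that of G\'erard (1998). The threshold is chosen by the pigeonhole argument of regularity lemmas (Tao, 2007). The remainder is described by gradient Young measures (Kinderlehrer and Pedregal, 1994) attached to finite elements, as done on fixed meshes by Nicolaides and Walkington (1993). Here the mesh itself is among the variables of the polynomial inequality.

The results are theoretical: the number of variables is doubly exponential in a power of $\omega$, and we do not evaluate the constants. Moreover, when $n,m\geq2$ and $p\geq4$, the sets $\K_\omega$ involve universal finite lists of moment vectors, for which we prove existence only.

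\section{A wider class of functional inequalities}

Let $\Omega=\{x\in\R^n:g(x)>0\}$ be a nonempty subset of $(-1,1)^n$, where $g$ is a polynomial with $\nabla g\neq0$ on $\{g=0\}$. Fix an even integer $p\geq2$ and let $\U=W_0^{1,p}(\Omega;\R^m)$. Functions in $\U$ are extended by zero, and $\|v\|_{1,p}^p=\|v\|_p^p+\|\nabla v\|_p^p$. Set $q=np/(n-p)$ if $p<n$ and $q=\infty$ if $p>n$. If $p=n$, fix any $q\in(p,\infty)$.

For $i=1,\ldots,r$, let $\phi_i(x,y,Z)=c_i(x)\pi_i(y,Z)$, where $c_i$ and $\pi_i$ are polynomials and $\pi_i$ is homogeneous of degree $j_i$ in $y\in\R^m$ and of degree $k_i$ in $Z\in\R^{m\times n}$. We assume
\begin{equation}\label{e:growth}
d_i:=j_i+k_i\geq1,\qquad j_i/q+k_i/p\leq1,
\end{equation}
and we always include $\phi_1=\pi_1=|y|^p$ and $\phi_2=\pi_2=|Z|^p$ in the list. Write
\[
I_i(u)=\int\phi_i(x,u,\nabla u)\dx,\qquad \Pi_i(u)=\int\pi_i(u,\nabla u)\dx,\qquad I=(I_1,\ldots,I_r).
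\]
Given a nonempty finite set $\mathcal S\subset\mathbb N^r$ and a polynomial $f(\xi)=\sum_{\alpha\in\mathcal S}f_\alpha\xi^\alpha$, let $\F(u)=f(I(u))$.

\begin{prob}[Feasibility]\label{p:feas}
Certify that $\F\geq0$ on $\U$.
\end{prob}

\begin{prob}[Optimization]\label{p:opt}
Let the coefficients $f_\alpha$ be affine in a parameter vector $\lambda$. Minimize a real-valued convex cost $b(\lambda)$ subject to $\F\geq0$ on $\U$.
\end{prob}

\begin{rem}
Fantuzzi (2022) requires $d_i\leq p$, which implies \eqref{e:growth}. In that setting an odd $p$ can be replaced by $p+1$, since smooth functions are dense. He also allows general boundary conditions, which we do not treat, and differential constraints, for which see Remark~\ref{r:constraints}.
\end{rem}

To measure the size of each integral, take $\xi\in\R^r$ with $0<\xi_1\leq\xi_2$ and define
\begin{equation}\label{e:weights}
a=\xi_1^{1/p},\quad h=(\xi_1/\xi_2)^{1/p},\quad w_i=a^{d_i}h^{-k_i-n(d_i-p)_+/p},\quad
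\Lambda(\xi)=\sum_{\alpha\in\mathcal S}w^\alpha .
\end{equation}
Note that $w_1=\xi_1$ and $w_2=\xi_2$. These definitions apply to $\xi=I(u)$ for $u\in\U\setminus\{0\}$, because $\|u\|_p\leq\|\nabla u\|_p$ by the Poincar\'e inequality on $(-1,1)^n$. Then $a$ is the amplitude of $u$, $h\leq1$ is its length scale, and $w_i$ is the Gagliardo--Nirenberg bound for $I_i(u)$. The \emph{margin} of the inequality is
\[
\eps^*:=\inf_{u\in\U\setminus\{0\}}\frac{\F(u)}{\Lambda(I(u))}.
\]
Since $\F$ is continuous at $0$, we have $\F\geq0$ on $\U$ if and only if $\eps^*\geq0$.

Below, $C$ denotes constants that may change between occurrences. Unless stated otherwise, they depend only on $n,m,p,q$ and the integrands.

\begin{lem}\label{l:gn}
Let $a>0$ and $0<h\leq1$, and put $\|v\|_{a,h}=a^{-1}(\|v\|_p^p+h^p\|\nabla v\|_p^p)^{1/p}$. If $v,v'\in W^{1,p}(\R^n;\R^m)$ vanish outside $[-2,2]^n$ and $\|v\|_{a,h},\|v'\|_{a,h}\leq R$, then
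\[
\int|v|^{j_i}|\nabla v|^{k_i}\dx\leq CR^{d_i}w_i,\qquad |I_i(v)-I_i(v')|\leq CR^{d_i-1}w_i\|v-v'\|_{a,h}.
\]
\end{lem}

\begin{proof}
The function $V(z)=a^{-1}h^{n/p}v(hz)$ satisfies $\|V\|_{1,p}=\|v\|_{a,h}$ and
\begin{equation}\label{e:scaling}
\frac{I_i(v)}{w_i}=H_i\int\phi_i(hz,V,\nabla V)\,{\rm d}z,\qquad H_i:=h^{n(p-d_i)_+/p}.
\end{equation}
The integral of $|v|^{j_i}|\nabla v|^{k_i}$ scales in the same way. For bounded $x,x'$, with $Y=|y|+|y'|$ and $X=|Z|+|Z'|$, we have
\begin{equation}\label{e:lip}
|\phi_i(x,y,Z)-\phi_i(x',y',Z')|\leq C\big(|x-x'|Y^{j_i}X^{k_i}+|y-y'|Y^{j_i-1}X^{k_i}+|Z-Z'|Y^{j_i}X^{k_i-1}\big),
\end{equation}
where terms with a negative exponent are omitted. Both claims now follow from H\"older's inequality. If $d_i\leq p$, put all factors in $L^p$. The support has volume at most $(4/h)^n$, and the resulting power of $h$ is cancelled by $H_i$. If $d_i>p$, then \eqref{e:growth} gives $q'\in(p,q]$ with $j_i/q'+k_i/p=1$, and $W^{1,p}(\R^n)$ embeds in $L^{q'}(\R^n)$.
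\end{proof}

\section{Lifting via Young measures on free grids}

In this section we replace the unit ball of $W^{1,p}$ with a finite-dimensional family of objects. Fine oscillations are described in \S\ref{s:moments} and attached to a grid in \S\ref{s:blocks}. In \S\ref{s:ball} we show that a bounded number of cells is enough, provided their positions and sizes are free.

\subsection{Moments of gradients}\label{s:moments}

Let $\G\subset\R^D$ be the closure of the set of vectors $\eta=(\eta_\gamma)_{|\gamma|\leq p}$ with
\[
\eta_\gamma=\int_{(0,1)^n}(\nabla\psi)^\gamma\dx,\qquad \psi\in C_c^\infty((0,1)^n;\R^m).
\]
For a polynomial $P(Z)=\sum P_\gamma Z^\gamma$ of degree at most $p$, write $\langle P,\eta\rangle=\sum P_\gamma\eta_\gamma$, and let $t(\eta)=\langle|Z|^p,\eta\rangle^{1/p}$. H\"older's inequality gives $|\eta_\gamma|\leq t(\eta)^{|\gamma|}$ on $\G$.

If $A$ is a bounded open set with $|\partial A|=0$ and $\psi\in W_0^{1,p}(A;\R^m)$, the averages of $(\nabla\psi)^\gamma$ over $A$ also form a vector of $\G$. Indeed, we may take $\psi\in C_c^\infty(A;\R^m)$ by density, and then exhaust the unit cube with disjoint rescaled copies of $A$ using Vitali's covering theorem.

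\begin{lem}\label{l:G}
For each $N\geq1$ there is a semialgebraic set $\G_N\subseteq\G$, mapped into itself by the dilations $\eta_\gamma\mapsto s^{|\gamma|}\eta_\gamma$ with $s\geq0$, such that every $\eta\in\G$ admits $\eta'\in\G_N$ with
\begin{equation}\label{e:net}
|\eta_\gamma-\eta'_\gamma|\leq t(\eta)^{|\gamma|}/N\quad\text{for all }\gamma.
\end{equation}
In two cases a single explicit set works for all $N$.
\begin{enumerate}
\item[(i)] If $\min(n,m)=1$, take the moment vectors of probability measures with mean zero and at most $D$ atoms.
\item[(ii)] If $p=2$, take the vectors with $\eta_0=1$, zero first moments, and second moments $\sum_{l=1}^DX_l\otimes X_l$, where the matrices $X_l$ have rank at most one.
\end{enumerate}
\end{lem}

\begin{proof}
In general, take all dilations of a finite $1/N$-net of the compact set $\{\eta\in\G:t(\eta)=1\}$.

For (i) and (ii), recall that a measure obtained from $\delta_0$ by finitely many mean-preserving splittings along rank-one lines is a weak limit of gradient distributions of uniformly Lipschitz maps with zero boundary values (M\"uller, 1999, \S4). Its moments therefore lie in $\G$. In case (i) all lines are rank-one, so this applies to every finitely supported probability measure with mean zero. In case (ii) it applies to the law of $\sum\pm X_l$ with independent fair signs.

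Conversely, both sets contain the moment vector of every smooth $\psi$. In case (i) this is Carath\'eodory's theorem. In case (ii), Parseval's identity puts the second moments in the convex cone generated by the tensors $X\otimes X$ with $X$ of rank one. This cone is closed because it has a compact base, and Carath\'eodory's theorem applies again. Both sets are thus dense in $\G$ and contain the unique vector with $t(\eta)=0$, which gives \eqref{e:net}.
\end{proof}

\begin{rem}
Outside cases (i) and (ii) we give no procedure for listing the nets, which depend only on $n,m,p,N$. Describing $\G$ is dual to determining which polynomials of degree at most $p$ are quasiconvex at the origin.
\end{rem}

\subsection{Blocks}\label{s:blocks}

An \emph{$N$-block} $\bk$ consists of:
\begin{itemize}
\item $N+1$ increasing knots on each coordinate axis, which divide a box into $N^n$ cells;
\item a continuous $v:\R^n\to\R^m$ that vanishes outside the box and is multi-affine on each cell;
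\item a vector $\eta^B\in\G_N$ for each cell $B$.
\end{itemize}
We define
\begin{equation}\label{e:block}
I_i(\bk)=\sum_B\int_B\big\langle\phi_i(x,v(x),\nabla v(x)+\cdot\,),\eta^B\big\rangle\dx,
\end{equation}
and we define $\Pi_i(\bk)$ likewise with $\pi_i$. These quantities are polynomials in the knots, the inverse knot spacings, the nodal values of $v$ and the vectors $\eta^B$. Blocks can be translated, dilated and multiplied by positive constants, and $\Pi_i$ then transforms as it does for functions.

A cell $B$ is \emph{active} if $v\not\equiv0$ on $B$ or $t(\eta^B)\neq0$. The block is \emph{within $\rho$ of} a set $K$ if each active cell lies in $x+[-\rho,\rho]^n$ for some $x\in K$.

\begin{lem}\label{l:realize}
For each block $\bk$ there are Lipschitz functions $v_l$, supported in the union of its closed active cells, such that $I_i(v_l)\to I_i(\bk)$ and $\Pi_i(v_l)\to\Pi_i(\bk)$ for all $i$.
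\end{lem}

\begin{proof}
For an active cell $B$, pick $\psi\in C_c^\infty((0,1)^n;\R^m)$ with moments within $1/l$ of $\eta^B$. Choose $s\leq1/l$ with $s\|\psi\|_\infty\leq1/l$, and put a translate of $s\psi(\cdot/s)$ in each cube of the lattice $s\mathbb Z^n$ that lies in $B$. Call the sum $\psi_{B,l}$. As $l\to\infty$, this function tends to zero uniformly and its gradient stays bounded in $L^p$. Moreover, $\int_Bc\,(\nabla\psi_{B,l})^\gamma\to\eta^B_\gamma\int_Bc$ for all $c\in C(\overline B)$. Take $v_l=v+\sum_B\psi_{B,l}$. By \eqref{e:lip} we may replace $v_l$ by $v$ in the second argument of the integrand, and expanding in powers of $\nabla\psi_{B,l}$ gives the claim.
\end{proof}

\subsection{Approximation on the unit ball}\label{s:ball}

\begin{prop}\label{p:ball}
There is a constant $C$ with the following property. Let $0<\rho\leq\frac12$ and $N\geq\exp\exp(\rho^{-C})$. If $u\in W^{1,p}(\R^n;\R^m)$ satisfies $\|u\|_{1,p}\leq1$ and vanishes outside a compact set $K\subseteq[-1,1]^n$, then some $N$-block $\bk$ within $\rho$ of $K$ satisfies
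\[
|I_i(u)-I_i(\bk)|\leq\rho,\qquad|\Pi_i(u)-\Pi_i(\bk)|\leq\rho\qquad\text{for all }i.
\]
\end{prop}

The proof uses the expansion $u=\sum_\nu\hat u_\nu\Psi_\nu$ in sufficiently smooth wavelets of Daubechies (1988). Each index $\nu$ has a level $|\nu|\geq0$ and a dyadic cube $Q_\nu=2^{-|\nu|}(z_\nu+[0,1)^n)$ with $z_\nu\in\mathbb Z^n$. We have $\Psi_\nu(x)=\Psi(2^{|\nu|}x-z_\nu)$, where $\Psi$ ranges over a fixed finite family of compactly supported $C^2$ functions. By Triebel (2006, Theorem~1.64), the expansion converges unconditionally in $W^{1,p}$, and there are norm equivalences
\begin{equation}\label{e:wavelet}
\|u\|_{1,p}\asymp\Big\|\Big(\sum_\nu4^{|\nu|}|\hat u_\nu|^21_{Q_\nu}\Big)^{1/2}\Big\|_p,\qquad
\|u\|_q\asymp\Big\|\Big(\sum_\nu|\hat u_\nu|^21_{Q_\nu}\Big)^{1/2}\Big\|_q\quad(q<\infty).
\end{equation}
Let $u_E$ be the part of the expansion with indices in a set $E$. Put $\sigma_\nu=2^{-n|\nu|/q}|\hat u_\nu|$ and $\kappa=1-n/p+n/q\in[0,1)$.

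\begin{lem}\label{l:wavelet}
Let $\|u\|_{1,p}\leq1$ and $\tau>0$.
\begin{enumerate}
\item[(a)] For disjoint sets $E_l$ we have $\sum_l\|u_{E_l}\|_{1,p}^p\leq C$. In particular, $\sum_\nu(2^{\kappa|\nu|}\sigma_\nu)^p\leq C$.
\item[(b)] If $\sigma_\nu\leq\tau$ for all $\nu\in E$, then $\|u_E\|_q\leq C\tau^e$, where $e=1-p/q$ if $q<\infty$ and $e=\frac12$ otherwise.
\end{enumerate}
\end{lem}

\begin{proof}
Let $S$ be the first square function in \eqref{e:wavelet}, and let $S_l$ be that of $u_{E_l}$. Since $p\geq2$, we have $\sum S_l^p\leq(\sum S_l^2)^{p/2}\leq S^p$. This gives (a), the second claim being the case of singletons.

Part (b) is a known refined Sobolev inequality, and follows from the splitting argument of Hedberg (1972). If $q<\infty$, level $l$ contributes at most $C\min\{2^{-l}S,\,2^{ln/q}\tau\}$ to the second square function of $u_E$. Since $2^{-l}\leq2^{-l(n/p-n/q)}$, the sum over $l$ is at most $CS^{p/q}\tau^{1-p/q}$, and we take the $L^q$ norm. If $q=\infty$ then $\kappa>0$, and level $l$ has supremum norm at most $C\min\{\tau,2^{-\kappa l}\}\leq C\tau^{1/2}2^{-\kappa l/2}$.
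\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ball}]
Write $C_\rho$ for quantities bounded by $\rho^{-C}$. We will choose $\eps\in(0,\rho]$ at the end and a constant $\Gamma\geq2$ in Step 3. The constants in Steps 1--4 do not depend on $\eps$ or $\Gamma$.

\emph{Step 1: choice of a threshold.} Let $\tau_l=\eps^{\Gamma^l}$. By Lemma~\ref{l:wavelet}(a), there is $l<\lceil\eps^{-p}\rceil$ such that the terms with $\tau_{l+1}<\sigma_\nu\leq\tau_l$ have a sum $u^\natural$ with $\|u^\natural\|_{1,p}\leq C\eps$. Set $\tau=\tau_l$ and write $u=u^\sharp+u^\natural+u^\flat$, where $u^\sharp$ collects the terms with $\sigma_\nu>\tau$. By the same lemma, $u^\sharp$ has at most $C\tau^{-p}$ terms, and each of them satisfies
\begin{equation}\label{e:level}
2^{\kappa|\nu|}\leq C/\tau .
\end{equation}
Note that $C_\rho/\eps\leq\tau^{-C}$, because $\tau\leq\eps\leq\rho\leq\frac12$.

Take a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $K$, is supported within distance $\rho/2$ of $K$, and has $\|\chi\|_{C^2}\leq C_\rho$. With $\psi=\chi u^\flat$, Lemma~\ref{l:wavelet} gives
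\begin{equation}\label{e:split}
u=\chi u^\sharp+\chi u^\natural+\psi,\qquad\|\chi u^\natural\|_{1,p}\leq C_\rho\eps,\qquad\|\psi\|_{1,p}\leq C_\rho,\qquad\|\psi\|_q\leq C\tau^{\Gamma e}.
\end{equation}

\emph{Step 2: discretization of the large terms.} Each term $\beta_\nu=\chi\hat u_\nu\Psi_\nu$ of $\chi u^\sharp$ is supported in a cube of side $C2^{-|\nu|}$ and satisfies $|\nabla^k\beta_\nu|\leq C_\rho2^{|\nu|(k-1+n/p)}$ for $k=0,1,2$. Given $R\geq1$, associate with it a lattice of cubes of side $2^{-|\nu|}/R$, whose translation will be chosen in Step 3. Take also one extra lattice of side $1/R$. Let $\mathcal Q$ consist of the cubes of each lattice that meet the support of the corresponding $\beta_\nu$, together with the cubes of the extra lattice that meet $[-2,2]^n$.

Let $v$ be the sum of the multi-affine interpolants of the $\beta_\nu$, each on its own lattice. Let $\bar v$ and $\bar Z$ be the sums of the step functions obtained by evaluating $\beta_\nu$ and $\nabla\beta_\nu$ at the centres of the cubes of that lattice. Let $\bar x(x)$ be the centre of the extra cube containing $x$. Taylor's theorem and $\kappa\geq0$ give, for all translations,
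\begin{equation}\label{e:disc}
\|\chi u^\sharp-v\|_{1,p}+\|\chi u^\sharp-\bar v\|_q+\|\nabla(\chi u^\sharp)-\bar Z\|_p+\|x-\bar x\|_\infty\leq C_\rho\tau^{-p}/R .
\end{equation}
Choose $R=\tau^{-C}\geq2/\rho$ so that the right-hand side is at most $\eps$. Then $\#\mathcal Q\leq\tau^{-C}$, and the extra cubes form a box that contains all the other cubes. By \eqref{e:level}, the side $s_Q$ of each $Q\in\mathcal Q$ satisfies $s_Q^{-\kappa}\leq\tau^{-C}$.

\emph{Step 3: cutting the remainder.} For $0<\theta<1$, let $T_Q$ be the $\theta s_Q$-neighbourhood of $\partial Q$. By averaging over translations, we can place each lattice so that the integral of $|\nabla\psi|^p$ over the union of its sets $T_Q$ is at most $C\theta\|\nabla\psi\|_p^p$. There are at most $C\tau^{-p}$ lattices, so a suitable $\theta=\tau^C$ makes the integral over $\bigcup_{\mathcal Q}T_Q$ at most $\eps^p$. Define
\[
\zeta(x)=\min_{Q\in\mathcal Q}\min\Big\{1,\Big(\frac{2\operatorname{dist}(x,\partial Q)}{\theta s_Q}-1\Big)_+\Big\}.
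\]
This function vanishes near each $\partial Q$, equals $1$ outside $\bigcup T_Q$, and satisfies $|\nabla\zeta|\leq\sum_Q2(\theta s_Q)^{-1}1_{T_Q}$. H\"older's inequality gives $\|\psi\|_{L^p(T_Q)}\leq Cs_Q^{1-\kappa}\|\psi\|_q$ and $\|\psi\|_p\leq C\|\psi\|_q$. Hence
\[
\|\psi-\zeta\psi\|_{1,p}\leq\eps+C\Big(1+\sum_{Q\in\mathcal Q}\theta^{-1}s_Q^{-\kappa}\Big)\|\psi\|_q\leq\eps+\tau^{\Gamma e-C}.
\]
Fix $\Gamma$ so large that this is at most $2\eps$ and $\|\psi\|_q\leq\eps$. Combining this with \eqref{e:split}, \eqref{e:disc} and the Sobolev inequality, we get
\begin{equation}\label{e:close}
\|u-\bar v\|_q+\|\nabla u-\bar Z-\nabla(\zeta\psi)\|_p+\|v-\bar v\|_q+\|\nabla v-\bar Z\|_p\leq C_\rho\eps .
\end{equation}

\emph{Step 4: the block.} Remove all the boundaries $\partial Q$ from the box, and partition the remaining points into open sets $A$ according to which cubes of $\mathcal Q$ contain them. On each $A$, the functions $\bar x,\bar v,\bar Z$ are constant and $\zeta\psi$ has compact support. The averages of $(\nabla(\zeta\psi))^\gamma$ over $A$ therefore form a vector of $\G$, which we denote by $\eta(x)$ for $x\in A$. Integrating over the box,
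\begin{equation}\label{e:frozen}
\int\phi_i\big(\bar x,\bar v,\bar Z+\nabla(\zeta\psi)\big)\dx=\int\big\langle\phi_i(\bar x,\bar v,\bar Z+\cdot\,),\eta(x)\big\rangle\dx,
\end{equation}
and $\|t(\eta(\cdot))\|_p=\|\nabla(\zeta\psi)\|_p\leq C_\rho$.

By \eqref{e:lip}, \eqref{e:close} and H\"older's inequality with the exponents in \eqref{e:growth}, the left-hand side of \eqref{e:frozen} is within $C_\rho\eps$ of $I_i(u)$. Estimate \eqref{e:lip} also holds for $\langle\phi_i(x,y,Z+\cdot\,),\eta\rangle$ if $t(\eta)$ is added to $X$. So replacing $(\bar x,\bar v,\bar Z)$ with $(x,v,\nabla v)$ changes the right-hand side by at most $C_\rho\eps$. Replacing each value of $\eta$ with a vector of $\G_N$ as in \eqref{e:net} changes it by at most a further $C_\rho/N$.

The result is $I_i(\bk)$ for a block $\bk$ whose grid is formed by the hyperplanes through all faces of the cubes in $\mathcal Q$. Indeed, on each cell of this grid $v$ is multi-affine and $\eta$ is constant. Every active cell lies in a cube of side at most $1/R$ that meets the support of $\chi$, so $\bk$ is within $\rho$ of $K$. The same estimates hold for $\Pi_i$.

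\emph{Step 5: counting.} The total error is $C_\rho(\eps+1/N)$, which is at most $\rho$ if $\eps=\rho^C$ and $N\geq1/\eps$. The number of knots on each axis is at most $2\#\mathcal Q\leq\tau^{-C}$. Since $\log(1/\tau)\leq\Gamma^{\eps^{-p}}\log(1/\eps)$, this is at most $\exp\exp(\rho^{-C})$. Subdividing cells brings the number of knots to exactly $N+1$.
\end{proof}

\section{Reduction to an SDP}

The error in Proposition~\ref{p:ball} is small compared with $\|\nabla u\|_p^{d_i}$, but it can be much larger than $w_i$ when $h$ is small. To obtain a uniform error, we then cut $u$ into pieces whose size is a large multiple of $h$. The number of pieces is unbounded, but a bounded number of them, repeated with suitable multiplicities, reproduce all the integrals.

\subsection{An asymptotically exact polynomial inequality}

Fix an integer relaxation order $\omega\geq2$, and set
\[
\delta=1/\omega,\qquad L=\omega^{C_1},\qquad N=2^{2^{L^{C_2}}},
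\]
where $C_1$ and $C_2$ are positive integers to be chosen. Let $\mathcal X$ be the finite set of points $x\in L^{-1}\mathbb Z^n$ such that the cube $\Delta_x=x+[0,1/L]^n$ meets $\overline\Omega$.

We define $\K_\omega$ as the set of $\xi\in\R^r$ with $0<\xi_1\leq\xi_2$ that satisfy at least one of the following conditions, where $a,h,w_i$ are given by \eqref{e:weights} and $\ell=Lh$.
\begin{enumerate}
\item[(K1)] There is an $N$-block $\bk$ within $\delta$ of $\overline\Omega$ such that $|\xi_i-I_i(\bk)|\leq\delta w_i$ for all $i$.
\item[(K2)] We have $h\leq L^{-3}$. Moreover, for $x\in\mathcal X$ and $l=1,\ldots,N$ there are $N$-blocks $\bk_{x,l}$ with active cells in $[0,\ell]^n$, and multiplicities $\mu_{x,l}\in\{0,1,\ldots,\omega-1\}\cup[\omega,\infty)$, such that
\begin{align}
\sum_l\mu_{x,l}\,\ell^n&\leq(L^{-1}+2\ell)^n&&\text{for all }x\in\mathcal X,\label{e:pack}\\
\Big|\xi_i-\sum_{x,l}\mu_{x,l}\,c_i(x)\,\Pi_i(\bk_{x,l})\Big|&\leq\delta w_i&&\text{for all }i.\label{e:sum}
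\end{align}
\end{enumerate}
These are finitely many semialgebraic conditions on finitely many real variables. By the Tarski--Seidenberg theorem, $\K_\omega$ is semialgebraic. It does not depend on $f$.

\begin{prop}\label{p:outer}
If $C_1$ and $C_2$ are large enough, depending only on $n,m,p,q$ and the integrands, then $I(u)\in\K_\omega$ for all $\omega\geq2$ and all $u\in\U\setminus\{0\}$.
\end{prop}

\begin{proof}
Let $a,h,w_i$ correspond to $\xi=I(u)$. Suppose first that $h>L^{-3}$. Apply Proposition~\ref{p:ball} to $u/\|u\|_{1,p}$ with $K=\overline\Omega$, and multiply the block by $\|u\|_{1,p}\leq2a/h$. Since $w_i\geq a^{d_i}$, the error in $I_i$ is at most $\rho(2L^3)^{d_i}w_i$. Taking $\rho=L^{-C}$ gives (K1), and this value of $\rho$ is allowed if $C_2$ is large.

Now let $h\leq L^{-3}$ and $V(z)=a^{-1}h^{n/p}u(hz)$, so that $\|V\|_{1,p}^p=2$. By averaging over translations, choose a lattice of cubes of side $L$ such that the integral of $|V|^p+|\nabla V|^p$ within distance $2$ of its faces is at most $C/L$. Let $\zeta$ be a $1$-Lipschitz cutoff that vanishes within distance $1$ of the faces and equals $1$ beyond distance $2$. Then $\|V-\zeta V\|_{1,p}\leq CL^{-1/p}$.

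Let $V_Q$ be the restriction of $\zeta V$ to the lattice cube $Q$, and discard the cubes with $V_Q=0$. The numbers $e_Q=\|V_Q\|_{1,p}^p$ have sum at most $C$. Assign each $Q$ to a point $x_Q\in\mathcal X$ such that $\Delta_{x_Q}$ meets $hQ$. The cubes $hQ$ assigned to a given point lie in a cube of side $L^{-1}+2\ell$, so \eqref{e:pack} holds if each is counted once. By Lemma~\ref{l:gn}, identity \eqref{e:scaling}, and the bound $|c_i(hz)-c_i(x_Q)|\leq C/L$ for $z\in Q$,
\begin{equation}\label{e:pieces}
\Big|\frac{I_i(u)}{w_i}-H_i\sum_Qc_i(x_Q)\Pi_i(V_Q)\Big|\leq CL^{-1/p}.
\end{equation}

Rescale $V_Q$ to the unit cube, normalize it, and apply Proposition~\ref{p:ball} with $K=[L^{-1},1-L^{-1}]^n$ and $\rho=L^{-C}$. Scaling back gives an $N$-block $\bk_Q$ with active cells in $[0,L]^n$ and
\[
|\Pi_i(V_Q)-\Pi_i(\bk_Q)|\leq L^{-1}e_Q^{d_i/p}.
\]
We have $H_i\sum_Qe_Q^{d_i/p}\leq C$. This is clear if $d_i\geq p$. If $d_i<p$ it follows from H\"older's inequality, because there are at most $Ch^{-n}$ cubes. Thus \eqref{e:pieces} remains true with $\bk_Q$ in place of $V_Q$. Lemma~\ref{l:gn} applied to a single piece also gives
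\begin{equation}\label{e:single}
H_i|\Pi_i(\bk_Q)|\leq Ce_Q^{d_i/p}.
\end{equation}

It remains to reduce the number of blocks, which we do by rounding as in the Shapley--Folkman lemma. There are at most $CL^{(n+1)p}$ cubes with $e_Q>L^{-(n+1)p}$, and we keep their blocks with multiplicity one. For each $x\in\mathcal X$, sum the vectors $(1,\Pi_1(\bk_Q),\ldots,\Pi_r(\bk_Q))$ over the other cubes assigned to $x$. By Carath\'eodory's theorem, this sum is a nonnegative combination of at most $r+1$ of its terms. Round the coefficients down to integers and use them as multiplicities.

The first coordinate shows that \eqref{e:pack} still holds. By \eqref{e:single} and $\#\mathcal X\leq CL^n$, rounding adds at most $CL^nL^{-(n+1)}$ to the error in \eqref{e:pieces}. At most $N$ blocks remain for each $x$, and we pad the list with blocks of multiplicity zero. Undoing the scaling from $u$ to $V$ gives (K2), provided $C_1$ is so large that $CL^{-1/p}\leq\delta$.
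\end{proof}

We fix such $C_1$ and $C_2$. From now on, constants may also depend on $\Omega$.

\begin{prop}\label{p:inner}
There are $C$ and $\omega_0$ such that, for $\omega\geq\omega_0$ and $\xi\in\K_\omega$, some $u\in\U$ satisfies $|I_i(u)-\xi_i|\leq Cw_i/\omega$ for all $i$, where $w_i$ are the weights of $\xi$.
\end{prop}

\begin{proof}
We first find $\tilde u\in W^{1,p}(\R^n;\R^m)$, supported within distance $C\delta$ of $\overline\Omega$, such that
\begin{equation}\label{e:tilde}
|I_i(\tilde u)-\xi_i|\leq C\delta w_i,\qquad\int|\tilde u|^{j_i}|\nabla\tilde u|^{k_i}\dx\leq Cw_i .
\end{equation}
Under (K1), Lemma~\ref{l:realize} gives the first bound. Its cases $i=1,2$ show that $\|\tilde u\|_{a,h}\leq C$, so Lemma~\ref{l:gn} gives the second.

Under (K2), use Lemma~\ref{l:realize} to replace the blocks with functions $v_{x,l}$ supported in $[0,\ell]^n$, so accurately that \eqref{e:sum} holds with $2\delta$ in place of $\delta$. Put $J=\lceil1/(L\ell)\rceil+2$ and $s=LJ\ell$. Since $\ell\leq L^{-2}$, we have $1\leq s\leq1+3/L$. The dilated cubes $s\Delta_x$ have disjoint interiors, and $s\Delta_x$ lies within distance $C/L\leq C\delta$ of $x$. Each of them splits into $J^n$ cubes of side $\ell$, and $J^n\geq\sum_l\mu_{x,l}$ by \eqref{e:pack}. We can therefore place $\lfloor\mu_{x,l}\rfloor$ translates of $v_{x,l}$ in distinct subcubes of $s\Delta_x$. Let $\tilde u$ be the sum of all these translates.

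Since $\pi_1$ and $\pi_2$ are nonnegative, $I_i(\tilde u)\leq(1+2\delta)\xi_i$ for $i=1,2$. Lemma~\ref{l:gn} then gives the second bound in \eqref{e:tilde}. The restriction on the multiplicities implies $\mu_{x,l}-\lfloor\mu_{x,l}\rfloor\leq\delta\lfloor\mu_{x,l}\rfloor$, and $c_i$ differs from $c_i(x)$ by at most $C\delta$ on $s\Delta_x$. Hence
\[
\Big|I_i(\tilde u)-\sum_{x,l}\mu_{x,l}\,c_i(x)\,\Pi_i(v_{x,l})\Big|\leq C\delta\int|\tilde u|^{j_i}|\nabla\tilde u|^{k_i}\dx\leq C\delta w_i,
\]
which gives the first bound.

To move the support into $\Omega$, fix a smooth compactly supported vector field equal to $\nabla g$ near $\partial\Omega$. There, $g$ increases along its flow at a rate bounded away from zero. For small $\delta$, the flow map $\Phi$ at a suitable time $C\delta$ thus sends the support of $\tilde u$ into $\Omega$, and $\|\Phi-\mathrm{id}\|_{C^1}\leq C\delta$. Then $u=\tilde u\circ\Phi^{-1}$ belongs to $\U$, and
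\[
I_i(u)=\int c_i(\Phi(x))\,\pi_i\big(\tilde u,\nabla\tilde u\,(\nabla\Phi)^{-1}\big)\det\nabla\Phi\dx .
\]
By \eqref{e:lip} and \eqref{e:tilde}, this differs from $I_i(\tilde u)$ by at most $C\delta w_i$.
\end{proof}

Together, the last two propositions give our main result.

\begin{thm}\label{t:main}
Let $\eps_\omega=\inf_{\xi\in\K_\omega}f(\xi)/\Lambda(\xi)$. For all $\omega\geq\omega_0$,
\begin{equation}\label{e:main}
\eps^*-C/\omega\leq\eps_\omega\leq\eps^*,
\end{equation}
where $C$ depends on $f$ only through $\mathcal S$ and a bound on the coefficients. Moreover:
\begin{enumerate}
\item[(i)] if $f\geq0$ on $\K_\omega$ for some $\omega$, then $\F\geq0$ on $\U$;
\item[(ii)] if $\eps^*>0$, then $f>0$ on $\K_\omega$ for every $\omega\geq\omega_0$ with $\omega>C/\eps^*$;
\item[(iii)] $\F\geq0$ on $\U$ if and only if $\lim_{\omega\to\infty}\eps_\omega\geq0$.
\end{enumerate}
\end{thm}

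\begin{proof}
Claim (i) and the upper bound in \eqref{e:main} follow from Proposition~\ref{p:outer}. For the lower bound, take $\xi\in\K_\omega$ and let $u$ be given by Proposition~\ref{p:inner}. Then $I_i(u)=(1+O(\delta))\xi_i$ for $i=1,2$. After increasing $\omega_0$, we conclude that $u\neq0$ and that the weights of $I(u)$ are $(1+O(\delta))w_i$. In particular, $\Lambda(I(u))=(1+O(\delta))\Lambda(\xi)$.

Lemma~\ref{l:gn} gives $|I_i(u)|\leq Cw_i$, and therefore also $|\xi_i|\leq Cw_i$. Changing one factor at a time, we find $|I(u)^\alpha-\xi^\alpha|\leq C\delta w^\alpha$ for $\alpha\in\mathcal S$. Thus $|\F(u)-f(\xi)|\leq C\delta\Lambda(\xi)$ and $|\F(u)|\leq C\Lambda(I(u))$, so
\[
\frac{f(\xi)}{\Lambda(\xi)}\geq\frac{\F(u)}{\Lambda(I(u))}-C\delta\geq\eps^*-C\delta .
\]
Claims (ii) and (iii) follow from \eqref{e:main}.
\end{proof}

\begin{rem}
The theorem remains true if $\K_\omega$ is intersected with any set containing $I(\U)$. When all $d_i\leq p$, one may therefore keep the linear equations and matrix inequalities of Fantuzzi (2022). Condition (i) is then satisfied whenever his polynomial inequality is.
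\end{rem}

\begin{rem}\label{r:constraints}
Suppose $u$ must also satisfy $\hat f(I(u))\geq0$, where $\hat f$ is a polynomial with weight $\hat\Lambda$. This covers a differential constraint $A(x,u,\nabla u)=0$, written as $-\int_\Omega A^2\geq0$, provided the terms of $A^2$ involving $u$ obey \eqref{e:growth}. Nonnegativity of $f$ on $\K_\omega\cap\{\hat f\geq0\}$ is sufficient for the constrained inequality. Conversely, suppose that for some $\eps>0$ we have $f\geq\eps\Lambda$ at all points $I(u)$ where $\hat f\geq-\eps\hat\Lambda$. The proof above, applied to both polynomials, shows that $f>0$ on $\K_\omega\cap\{\hat f\geq0\}$ for large $\omega$.
\end{rem}

\subsection{Certificates via semidefinite programming}

Collect the variables in (K1) and (K2), together with auxiliary ones, in a vector $\theta$. Then $\K_\omega$ is the projection of a set
\[
\{(\xi,\theta):\ E(\xi,\theta)=0,\ M(\xi,\theta)\succeq0\},
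\]
where $E$ is a polynomial vector and $M$ is a diagonal polynomial matrix. Indeed, roots and inverses can be introduced as new variables. Conditions $P\geq0$ and $P>0$ can be written as $P=z^2$ and $Pz^2=1$. A conjunction of equations becomes a sum of squares, and a disjunction becomes a product.

Let $\mathcal T_\omega$ be the cone of finite sums $\sum_{k\geq0}\operatorname{trace}(Q_kM^{\otimes k})$, where the $Q_k(\xi,\theta)$ are SOS matrices. These are the expressions used by Fantuzzi (2022), and they are nonnegative wherever $M\succeq0$. We also allow one of them to multiply $f$.

\begin{thm}\label{t:sos}
If there are $P,P'\in\mathcal T_\omega$ and a polynomial vector $Y$ such that
\begin{equation}\label{e:cert}
Pf=1+P'+Y\cdot E,
\end{equation}
then $\F\geq0$ on $\U$. Conversely, if $\eps^*>0$, such an identity exists for every $\omega\geq\omega_0$ with $\omega>C/\eps^*$.
\end{thm}

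\begin{proof}
On the lifted set, \eqref{e:cert} gives $Pf\geq1$ with $P\geq0$. So $f>0$ on $\K_\omega$, and Theorem~\ref{t:main}(i) applies.

Conversely, $f>0$ on the lifted set by Theorem~\ref{t:main}(ii). The Krivine--Stengle Positivstellensatz (Bochnak et al., 1998, \S4.4) states that \eqref{e:cert} then holds with $P$ and $P'$ sums of products of diagonal entries of $M$ with SOS coefficients. It needs no compactness. Each such product is a diagonal entry of some $M^{\otimes k}$, so $P,P'\in\mathcal T_\omega$.
\end{proof}

Once the degrees and the tensor powers are bounded, searching for \eqref{e:cert} is a semidefinite program (SDP). In Problem~\ref{p:opt}, it is an SDP for each fixed $\lambda$.

\begin{cor}\label{c:opt}
In Problem~\ref{p:opt}, suppose that some $\lambda_0$ has a positive margin. Let $b^*$ be the optimal value, and let $b_\omega$ be the infimum of $b$ over those $\lambda$ for which \eqref{e:cert} is solvable at order $\omega$. Then $b_\omega\geq b^*$ and $b_\omega\to b^*$. If $b^*$ is attained, then $b_\omega-b^*=O(1/\omega)$.
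\end{cor}

\begin{proof}
Every certified $\lambda$ is feasible, so $b_\omega\geq b^*$. Let $\eps_0>0$ be the margin of $\lambda_0$, and let $\lambda$ be feasible. For $0<s\leq1$, the parameter $(1-s)\lambda+s\lambda_0$ has margin at least $s\eps_0$, and the coefficients of $f$ are bounded on this segment. By Theorem~\ref{t:sos}, the choice $s=2C/(\eps_0\omega)$ is certified for large $\omega$. Convexity gives $b_\omega\leq b(\lambda)+s\,(b(\lambda_0)-b(\lambda))$, which implies both claims.
\end{proof}

\begin{cor}\label{c:comp}
Suppose that $p=2$ or $\min(n,m)=1$, and that all data have rational coefficients. Then $\eps^*$ is a computable real number. In particular, so is the sharp Gagliardo--Nirenberg constant $\sup_{u\neq0}I_i(u)/w_i$ of each integrand satisfying \eqref{e:growth}.
\end{cor}

\begin{proof}
The constants $C_1,C_2,C,\omega_0$ can be taken to be fixed integers. By Lemma~\ref{l:G}, a first-order formula for $\K_\omega$ can be generated from $\omega$. Quantifier elimination computes $\eps_\omega$, and \eqref{e:main} bounds the error. For the last claim, take $f=-\xi_i$.
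\end{proof}

\section{Examples}

We end with inequalities that lie beyond every convex moment relaxation, and with a family showing that the margin cannot be dropped.

\subsection{Inequalities of Ladyzhenskaya and Korn--Sobolev type}\label{s:sobolev}

Let $n=2$, and let $\lambda^*$ be the least $\lambda$ such that
\[
\lambda\int|u|^2\dx\int|\nabla u|^2\dx-\int|u|^4\dx\geq0\qquad\text{for all }u\in W_0^{1,2}(\Omega;\R^m).
\]
Here $f=\lambda\xi_1\xi_2-\xi_3$ with $\phi_3=|y|^4$. Fix a nonzero $u\in C_c^\infty(\Omega;\R^m)$. Any convex set containing $I(0)=0$ and $I(u)$ also contains $sI(u)$ for $0<s<1$, and
\[
f(sI(u))=\lambda s^2I_1(u)I_2(u)-sI_3(u)<0
\]
for small $s$. The moment sets of Fantuzzi (2022), which apply to this problem with $p=4$, are convex. His condition therefore fails for every $\lambda$ at every relaxation order.

In our setting, take $p=2$ and $q=4$. Then $w_3=\xi_1\xi_2$ and $\Lambda=2\xi_1\xi_2$, so $\eps^*=(\lambda-\lambda^*)/2$. Every $\lambda>\lambda^*$ has a certificate \eqref{e:cert}.

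For an example with critical growth, take $n=m=3$, $p=2$ and
\[
\lambda\Big(\int|\nabla u+\nabla u^{\mathsf T}|^2\dx\Big)^3-\int|u|^6\dx\geq0,
\]
again with optimal constant $\lambda^*$. Now $\Lambda=2\xi_2^3$, and Korn's inequality $\int|\nabla u+\nabla u^{\mathsf T}|^2\geq2\int|\nabla u|^2$ gives $\eps^*\geq4(\lambda-\lambda^*)$ for $\lambda>\lambda^*$. In both examples, Corollary~\ref{c:opt} yields certified upper bounds that converge to $\lambda^*$ with error $O(1/\omega)$.

\subsection{Inequalities without a margin}

The next result adapts the encoding of integers by sines due to Richardson (1968). It shows that no sound, algorithmically checkable system of finite certificates covers all true instances of Problem~\ref{p:feas}.

\begin{prop}
Let $\Omega=(-1,1)$ and $p=2$, and let $m$ vary. The true instances of Problem~\ref{p:feas} with rational coefficients do not form a recursively enumerable set.
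\end{prop}

\begin{proof}
Let $P$ be an integer polynomial of degree $d$ in $k$ variables, and let $\hat P(t_0,\ldots,t_k)$ be its homogenization. Let $u$ have components $v_i,y_i,z_i$ for $i=0,\ldots,k$, and one more component $z$. Put $t_i=\int z_i$ and $s=\int z$, and define
\[
R_i=\int_{-1}^1(v_i'-t_iy_i)^2+\big(y_i'-t_i(1-v_i)\big)^2\dx,\qquad
G=\sum_{i=0}^kR_i+\big((t_0-3)(4-t_0)-s^2\big)^2+\hat P(t)^2 .
\]
For a positive integer $A$, the functional $\F=A(1+|t|^2)^dG-1$ is a polynomial of integrals satisfying \eqref{e:growth}.

The complex function $\zeta=1-v_i+\mathrm iy_i$ satisfies $\zeta(\pm1)=1$ and $R_i=\int|(\mathrm e^{-\mathrm it_ix}\zeta)'|^2$. By the Cauchy--Schwarz inequality, $R_i\geq2\sin^2t_i$. If $t_i\in\pi\mathbb Z$, the choice $\zeta=\mathrm e^{\mathrm it_i(x+1)}$ gives $R_i=0$. So if $P$ has an integer root $l$, we can take $t=\pi(1,l)$ and $s^2=(\pi-3)(4-\pi)$ to obtain $G=0$ and $\F=-1$.

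Conversely, suppose that $\F(u)<0$. Then $G<1$, so $(t_0-3)(4-t_0)>-1$, which forces $\pi/2<t_0<3\pi/2$. The nearest point of $\pi\mathbb Z^{k+1}$ to $t$ thus has the form $\pi(1,l)$. Its distance from $t$ is at most $2\sqrt G$, because $R_i\geq2\sin^2t_i$. Since $|\hat P(t)|\leq\sqrt G$, the mean value theorem gives a constant $C_P$, computable from $P$, such that
\[
\pi^d|P(l)|=|\hat P(\pi(1,l))|\leq C_P(1+|t|^2)^{d/2}\sqrt G<C_PA^{-1/2}.
\]
If we choose $A\geq C_P^2$, the integer $P(l)$ must vanish.

Therefore $\F\geq0$ on $\U$ exactly when $P$ has no integer root. By the negative solution of Hilbert's tenth problem (Matiyasevich, 1993), such polynomials do not form a recursively enumerable set.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bahouri, H., Cohen, A., and Koch, G. (2011). A general wavelet-based profile decomposition in the critical embedding of function spaces. arXiv:1103.2468.

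Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Chernyavsky, A., Bramburger, J.J., Fantuzzi, G., and Goluskin, D. (2021). Convex relaxations of integral variational problems: pointwise dual relaxation and sum-of-squares optimization. arXiv:2110.03079.

Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. \emph{Comm. Pure Appl. Math.}, 41, 909--996.

Fantuzzi, G. (2022). Verification of some functional inequalities via polynomial optimization. arXiv:2201.00362.

Fantuzzi, G. and Fuentes, F. (2023). Global minimization of polynomial integral functionals. arXiv:2305.18801.

Fantuzzi, G. and Tobasco, I. (2022). Sharpness and non-sharpness of occupation measure bounds for integral variational problems. arXiv:2207.13570.

G\'erard, P. (1998). Description du d\'efaut de compacit\'e de l'injection de Sobolev. \emph{ESAIM Control Optim. Calc. Var.}, 3, 213--233.

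Goulart, P.J. and Chernyshenko, S. (2012). Global stability analysis of fluid flows using sum-of-squares. \emph{Physica D}, 241, 692--704.

Hedberg, L.I. (1972). On certain convolution inequalities. \emph{Proc. Amer. Math. Soc.}, 36, 505--510.

Henrion, D., Korda, M., Kru\v z\'ik, M., and R\'ios-Zertuche, R. (2024). Occupation measure relaxations in variational problems: the role of convexity. \emph{SIAM J. Optim.}, 34.

Henrion, D., Korda, M., Kru\v z\'ik, M., and Sehnalov\'a, K. (2026). Semidefinite relaxations for nonlinear elasticity with energies convex in the Cauchy--Green strain tensor. arXiv:2604.13566.

Ignat, L.I. and Zuazua, E. (2025). Optimal convergence rates for the finite element approximation of the Sobolev constant. arXiv:2504.09637.

Jaffard, S. (1999). Analysis of the lack of compactness in the critical Sobolev embeddings. \emph{J. Funct. Anal.}, 161, 384--396.

Kinderlehrer, D. and Pedregal, P. (1994). Gradient Young measures generated by sequences in Sobolev spaces. \emph{J. Geom. Anal.}, 4, 59--90.

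Klep, I., Magron, V., and Vol\v ci\v c, J. (2023). Sums of squares certificates for polynomial moment inequalities. arXiv:2306.05761.

Korda, M., Henrion, D., and Lasserre, J.B. (2018). Moments and convex optimization for analysis and control of nonlinear partial differential equations. arXiv:1804.07565.

Korda, M. and R\'ios-Zertuche, R. (2022). The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132.

Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 1, 109--145.

Matiyasevich, Y. (1993). \emph{Hilbert's Tenth Problem}. MIT Press.

M\"uller, S. (1999). Variational models for microstructure and phase transitions. In \emph{Lecture Notes in Mathematics} 1713, 85--210. Springer.

Nicolaides, R.A. and Walkington, N.J. (1993). Computation of microstructure utilizing Young measure representations. \emph{J. Intell. Mater. Syst. Struct.}, 4, 457--462.

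Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. \emph{J. Symbolic Logic}, 33, 514--520.

Tanaka, K., Sekine, K., Mizuguchi, M., and Oishi, S. (2015). Sharp numerical inclusion of the best constant for embedding $H_0^1(\Omega)\hookrightarrow L^p(\Omega)$ on bounded convex domain. arXiv:1503.05468.

Tao, T. (2007). Structure and randomness in combinatorics. In \emph{Proc. 48th IEEE Symp. Foundations of Computer Science}, 3--15.

Triebel, H. (2006). \emph{Theory of Function Spaces III}. Birkh\"auser.

Valmorbida, G., Ahmadi, M., and Papachristodoulou, A. (2016). Stability analysis for a class of partial differential equations via semidefinite programming. \emph{IEEE Trans. Automat. Control}, 61, 1649--1654.
\par}
\end{document}
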